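# A Short Consistency Proof for Energy-Based Estimation of Rate-Distortion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion (RD) function can be estimated by minimizing a sampled free energy over energy-based models. Wu, Xu, Chen, Wu and Zhang stated that this estimator is strongly consistent. Their argument needs an optimal distribution of Boltzmann form, uniform approximation of its energy, and a uniform law of large numbers. We give a short proof that needs none of these and allows any measurable distortion measure. Approximating by a network and replacing it by samples each change the mass of a distortion ball only slightly, so a single two-sided bound controls both errors. The printed statement needs two corrections, which we justify by counterexamples: an integrability condition is missing, and a parameter domain of fixed dimension must depend on the accuracy.

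## I. Introduction

The rate-distortion (RD) function [1] is the benchmark for lossy compression, but few sources admit a formula for it. On finite alphabets it is computed by the Blahut-Arimoto algorithm [2]. On continuous alphabets, recent methods minimize a dual functional of the reproduction distribution [3]. They represent this distribution by a neural generator [4], by particles [5], or by an energy-based model (EBM) [6].

Several guarantees are known for such estimators. Harrison and Kontoyiannis [7] prove consistency of plug-in estimators, and [4] gives a neural version. In both, the integral over the reproduction alphabet is exact. The authors of [5] obtain finite-sample bounds for squared error and subgaussian sources through entropic optimal transport. Averages in which the inner integral is also sampled are studied in Monte Carlo likelihood theory [8] and in nested Monte Carlo [9].

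The estimator of [6] samples both integrals, and its consistency is the theorem of that paper [6, Thm. 1]. The proof, the only one we know, follows the scheme used for neural estimation of mutual information [10] (see also the survey [11]). It approximates an optimizer by a network and then invokes a uniform law of large numbers. However, the optimal reproduction is often discrete [3], and the uniform law can fail under the stated hypothesis.

In this paper, we prove the theorem by comparing the masses of distortion balls. Bounding a mean by shifting a distribution function is an idea of Anderson [12]. We use one such shift for the approximation and sampling errors together, after which the ordinary strong law finishes the proof. As a supplement, we treat arbitrary parameter domains by the classical compactness argument of Wald [13] and Kiefer and Wolfowitz [14], whose closest RD counterpart is [7, Thm. 5]. Finally, we give examples that justify our corrections to the statement.

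## II. Preliminaries

### A. Energy-Based Models

Let $\mathcal Y\subseteq\mathbb R^d$ be a Borel set of positive Lebesgue measure. A *density* means an absolutely continuous probability distribution on $\mathcal Y$. We write $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$ and $u_+=\max(u,0)$.

A *network* is a finite sum
$$E_\theta(y)=\sum_l a_l\,(w_l\cdot y+b_l)_+ .$$
Its parameter $\theta=(a_l,w_l,b_l)_l$ is padded with zeros, and parameters are compared in the supremum norm. Parameter domains contain only those $\theta$ for which $Z_\theta=\int_{\mathcal Y}e^{-E_\theta}\,dy<\infty$. For these, $Q_\theta$ is the distribution with density function $q_\theta=e^{-E_\theta}/Z_\theta$.

The universal approximation theorem [15] states that networks are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$. We need the following consequence.

**Lemma 1.** *For every density $Q$ and every $\eta>0$, there is a $\theta$ with $\|Q_\theta-Q\|\le\eta$.*

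*Proof.* Fix a small $\delta>0$. Take a continuous $h\ge0$, supported in a cube $C=[-R,R]^d$, within $\delta$ in $L^1$ of the density function $q$ of $Q$. Approximating $-\log(h+\xi)$ on $C$, with $\xi>0$ small, gives a network $f$ with $\int_C|e^{-f}-h|<\delta$. Set
$$E_\theta(y)=f(y)+A\sum_{l=1}^d\big[(y_l-R)_++(-y_l-R)_+\big].$$
This network equals $f$ on $C$. Since $f$ is Lipschitz, $e^{-E_\theta}$ is integrable for large $A$, and its integral outside $C$ tends to zero as $A\to\infty$. Thus $\|e^{-E_\theta}-q\|_{L^1(\mathcal Y)}<3\delta$ for large $A$. Normalizing at most doubles this error. ∎

No architecture is specified in [6], and Theorem 1 below holds for any class of energies satisfying Lemma 1. On bounded $\mathcal Y$ the added sum is unnecessary, so every universal approximator qualifies. On any $\mathcal Y$, so does every activation $\sigma$ with $\sigma(u)-u_+$ bounded, such as softplus or SiLU, because $\sigma(nu)/n\to u_+$ uniformly.

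### B. Rate-Distortion Theory

Let $X\sim P_X$, let $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable, and fix $\beta>0$. The dual RD functional and its optimal value are
$$F(Q)=-\mathbb E\log K_Q(X),\qquad F^*=\inf_{Q\text{ a density}}F(Q),$$
where $K_Q(x)=\int e^{-\beta\rho(x,y)}Q(dy)$. In terms of the distortion balls $B(x,t)=\{y:e^{-\beta\rho(x,y)}>t\}$,
$$K_Q(x)=\int_0^1Q\big(B(x,t)\big)\,dt. \tag{1}$$

### C. Estimation of the Dual Functional

Let $X_1,X_2,\dots$ be i.i.d. from $P_X$. For each $\theta$, let $Y_1^\theta,Y_2^\theta,\dots$ be i.i.d. from $Q_\theta$ and independent of the $X_i$. Write $\widehat Q_N^\theta$ for the empirical distribution of the first $N$ of them. The samples for different $\theta$ may depend on each other in any way. The estimator of [6] is
$$\widehat{\mathcal L}_N(\theta)=-\frac1N\sum_{i=1}^N\log\Big(\frac1N\sum_{j=1}^Ne^{-\beta\rho(X_i,Y_j^\theta)}\Big),\qquad \widehat F_N=\inf_{\theta\in\Theta}\widehat{\mathcal L}_N(\theta).$$

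Theorem 1 of [6] assumes that
$$\sup_x\int_{\mathcal Y}e^{-\beta\rho(x,y)}\,dy<\infty. \tag{M}$$
It asserts that, for some compact $\Theta$, almost surely $|\widehat F_N-F^*|<\varepsilon$ for every $\varepsilon>0$ and all large $N$. As printed, this is false for networks of fixed size, for two reasons.

First, $\Theta$ must be chosen after $\varepsilon$ (Section IV-A). This is also the order of the choices in the proof in [6], and we adopt it. Proposition 1(b) recovers the printed order for regular distortions when the width is unbounded.

Second, (M) does not prevent $\widehat F_N$ from being unbounded (Section IV-B). We drop (M) and assume instead the following integrability condition.

**(I)** *There are a density $Q_0$, a constant $c>0$ and a function $r\ge0$ with $\mathbb E\,r(X)<\infty$ such that $Q_0\{y:\rho(x,y)\le r(x)\}\ge c$ for $P_X$-almost every $x$.*

Condition (I) gives $K_{Q_0}\ge ce^{-\beta r}$, so $F^*<\infty$. It holds whenever $\mathbb E\rho(X,y)<\infty$ on a set of $y$ of positive measure. Indeed, take $Q_0$ carried by a set where this mean is bounded, put $r(x)=2\int\rho(x,y)Q_0(dy)$, and use Markov's inequality. This covers bounded distortions and every experiment in [6].

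More generally, (I) excludes only problems in which *the estimator has infinite mean for every network and every sample size*. To see this, let $r(x)$ be the smallest median of $\rho(x,Y_1^\theta)$. Then
$$\mathbb E\widehat{\mathcal L}_N(\theta)\ge\beta\,\mathbb E\min_{j\le N}\rho(X_1,Y_j^\theta)\ge\beta\,2^{-N}\,\mathbb E\,r(X),$$
so one finite mean gives (I) with $Q_0=Q_\theta$ and $c=1/2$.

We will use the Dvoretzky-Kiefer-Wolfowitz inequality [16], [17]. For i.i.d. real random variables $V_1,\dots,V_N$ and $\eta>0$, it states that
$$\mathbb P\Big(\sup_t\Big|\frac1N\sum_{j=1}^N\mathbf 1\{V_j>t\}-\mathbb P(V_1>t)\Big|>\eta\Big)\le2e^{-2N\eta^2}. \tag{2}$$

## III. Consistency of the Energy-Based Estimator

In this section, we prove the theorem, compare the proof with the original one, and extend the result to larger parameter domains.

### A. Consistency Theorem

**Theorem 1.** *Assume (I). For every $\varepsilon>0$ there is a compact parameter domain $\Theta$ such that, with probability one,*
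$$|\widehat F_N-F^*|<\varepsilon\quad\text{for all sufficiently large }N.$$

*Proof.* Take a density $Q_1$ with $F(Q_1)<F^*+\varepsilon$, and put $Q=(1-\lambda)Q_1+\lambda Q_0$. Since $F(Q)\le F(Q_1)-\log(1-\lambda)$, a small $\lambda>0$ gives $F^*\le F(Q)<F^*+\varepsilon$. Shift the masses in (1) by $s$:
$$g_s(x)=\int_0^1\big(Q(B(x,t))+s\big)_+\,dt,\qquad \Phi(s)=-\mathbb E\log g_s(X).$$
By (I), $Q(B(x,t))\ge\lambda c$ for $t<e^{-\beta r(x)}$. Hence
$$\tfrac12\lambda c\,e^{-\beta r(x)}\le g_s(x)\le2\qquad\text{for }|s|\le\tfrac12\lambda c.$$
By dominated convergence, $\Phi(s)\to F(Q)$ as $s\to0$. Fix $0<\eta\le\lambda c/4$ with $|\Phi(\pm2\eta)-F^*|<\varepsilon$, and use Lemma 1 to choose $\theta=\theta_\varepsilon$ with $\|Q_\theta-Q\|\le\eta$.

Next, apply (2) to $V_j=e^{-\beta\rho(X_i,Y_j^\theta)}$, conditionally on $X_i$, for each $i\le N$. Since $\sum_N2Ne^{-2N\eta^2}<\infty$, the Borel-Cantelli lemma shows that, almost surely, for all large $N$,
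$$\big|\widehat Q_N^\theta(B(X_i,t))-Q_\theta(B(X_i,t))\big|\le\eta\qquad\text{for all }i\le N\text{ and all }t. \tag{3}$$
Thus $\widehat Q_N^\theta$ and $Q$ differ by at most $2\eta$ on each of these balls. Integrating over $t$ gives
$$g_{-2\eta}(X_i)\le\frac1N\sum_{j=1}^Ne^{-\beta\rho(X_i,Y_j^\theta)}\le g_{2\eta}(X_i). \tag{4}$$

Take negative logarithms in (4) and average over $i$. The two outer terms become i.i.d. averages, so the strong law yields, almost surely,
$$F^*-\varepsilon<\Phi(2\eta)\le\liminf_N\widehat{\mathcal L}_N(\theta)\le\limsup_N\widehat{\mathcal L}_N(\theta)\le\Phi(-2\eta)<F^*+\varepsilon. \tag{5}$$
The compact set $\Theta=\{\theta_\varepsilon\}$ therefore has the required property. ∎

### B. Relation with the Original Proof

The argument in [6] starts from a minimizer of Boltzmann form and approximates its energy uniformly on all of $\mathcal Y$. It transfers this error to the density, then to $K_Q$ by means of (M), and then through the logarithm. That last transfer requires control where $K_Q(x)$ is close to zero. A uniform law for the nested average is invoked at the end.

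Here a near-minimizer suffices, and (4) replaces both the chain of estimates and the uniform law. Its bounds depend on $X_i$ alone, which removes the dependence caused by reusing the $Y_j^\theta$. The logarithm is handled once, by the continuity of $\Phi$ at zero.

### C. Larger Parameter Domains

The theorem asks only for some compact domain, but a small domain is not essential. Consider the following regularity condition, which holds for $\rho(x,y)=\|x-y\|_2^p$ on $\mathbb R^d$.

**(C)** *The set $\mathcal Y$ is the closure of its interior. For each $x$, the function $y\mapsto e^{-\beta\rho(x,y)}$ is continuous on $\mathcal Y$ and vanishes at infinity.*

When $\mathcal Y$ is compact, vanishing at infinity is no restriction.

**Proposition 1.** *Assume (I).*

*(a) The conclusion of Theorem 1 holds for every finite $\Theta$ containing $\theta_\varepsilon$. Under (C), it holds for every $\Theta$ containing $\theta_\varepsilon$.*

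*(b) Under (C), there is one compact $\Theta$, consisting of networks whose widths need not be bounded, for which $\widehat F_N\to F^*$ almost surely.*

The proof is in the Appendix. Theorem 1 does not depend on it.

## IV. Examples and Discussions

This section shows that the qualifications above are needed. Throughout, $\mathcal Y=\mathbb R$, $\beta=1$, and $\Theta$ is a compact domain of networks of fixed width. The joint law of the samples for different $\theta$ is left open in [6]. We use the standard choice, in which $Y_j^\theta$ is the $U_j$-quantile of $Q_\theta$ for common i.i.d. uniform variables $U_j$. All three examples satisfy (M).

On the half-lines $\pm y\ge0$, we have $E_\theta(y)=s_\pm(\theta)|y|+O(1)$ uniformly on $\Theta$, where $s_\pm(\theta)=\sum_la_l(\pm w_l)_+$. These slopes are continuous in $\theta$, and they are positive because $Z_\theta<\infty$. Hence $q_\theta(y)\le Ce^{-|y|/C}$ for a single constant $C$, and $\theta\mapsto Q_\theta$ is continuous in total variation. Almost surely $\min(U_j,1-U_j)\ge j^{-2}$ for all large $j$, so
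$$\sup_{\theta\in\Theta}\max_{j\le N}|Y_j^\theta|=O(\log N)\quad\text{almost surely}. \tag{6}$$

We also use a known identity for squared error [5, Sec. 2.3]. Let $\varphi$ be the $\mathcal N(0,1/2)$ density, so that $K_Q=\sqrt\pi\,Q*\varphi$. If $P_X=Q^**\varphi$ and $F(Q^*)<\infty$, then
$$F(Q)=F(Q^*)+D_{\rm KL}(P_X\,\|\,Q*\varphi).$$
Thus $Q^*$ is the unique minimizer, even among sub-probability measures.

### A. Case with a Gaussian Source

Let $X\sim\mathcal N(0,1)$ and $\rho(x,y)=(x-y)^2$. Then (I) and (C) hold, and $Q^*=\mathcal N(0,1/2)$. No $Q_\theta$ equals $Q^*$, because network energies are piecewise linear.

In the compact space $\mathcal M$ of the Appendix, the compact set $\{Q_\theta:\theta\in\Theta\}$ therefore has a closed neighborhood $\mathcal K$ that omits $Q^*$. By Fatou's lemma $F$ is lower semicontinuous, so $\min_{\mathcal K}F>F^*$.

The Kolmogorov distance between $\widehat Q_N^\theta$ and $Q_\theta$ is at most the corresponding distance for the $U_j$. It thus tends to zero uniformly in $\theta$, and eventually every $\widehat Q_N^\theta$ lies in $\mathcal K$. Inequality (7) of the Appendix gives $\liminf_N\widehat F_N>F^*$ almost surely. Hence no compact domain of fixed width works for all $\varepsilon$.

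### B. Case with Heavy-Tailed Sources

Let $\rho(x,y)=|x-y|^p$ with $p>0$, and suppose that $\mathbb E|X|^p=\infty$. The second Borel-Cantelli lemma gives $\limsup_N|X_N|^p/N=\infty$ almost surely. All terms of the estimator are nonnegative. Keeping only the term $i=N$ and using (6), we obtain
$$\widehat F_N\ge\frac1N\big(|X_N|-O(\log N)\big)_+^p .$$
Therefore $\limsup_N\widehat F_N=\infty$ almost surely, for every such $\Theta$. For these distortions, (I) is thus necessary as well as sufficient.

This failure occurs even when $F^*$ is finite and attained by a Boltzmann distribution. Take $p=2$, let $Q^*$ be standard Cauchy, and let $P_X=Q^**\varphi$.

### C. Case with a Discontinuous Distortion

Let $X$ be uniform on $[0,1]$, let $A\subset\mathbb R$ be open and dense with measure at most $1/2$, and put
$$\rho(x,y)=y^2+\mathbf 1\{y-x\notin A\}.$$
Then (I) holds. Jensen's inequality gives $F^*\ge-\log\frac{1+e^{-1}}2>\frac13$.

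Let $\Theta$ contain the networks $4|y-u|$ for $|u|\le1$. Their samples are $u+V_j/4$, with $V_j$ standard Laplace. The set of $u$ for which $u+V_j/4-X_i\in A$ for all $i,j\le N$ is a finite intersection of dense open sets. Letting $u\to0$ within this set gives
$$\widehat F_N\le\frac1{16N}\sum_{j=1}^NV_j^2\longrightarrow\frac18<F^*.$$
Hence the uniform law invoked in [6] does not follow from (M) and (I), and (C) cannot simply be removed from Proposition 1(a).

## V. Conclusion

In this work, we proved the consistency theorem for the energy-based RD estimator through one two-sided bound on the masses of distortion balls. The proof needs no optimal density, no continuity of the distortion and no uniform law of large numbers. It applies whenever the estimator has finite mean for some network and sample size. Like [6], we assumed exact samples from $Q_\theta$. The effect of running finitely many Langevin steps is left for future work.

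## Appendix: Proof of Proposition 1

For (a), the upper bound follows from $\widehat F_N\le\widehat{\mathcal L}_N(\theta_\varepsilon)$ and (5). It remains to prove that $\liminf_N\widehat F_N\ge F^*$ almost surely.

First, suppose that $\Theta$ is finite. Estimate (3) holds for any fixed $\theta$ and $\eta>0$. Together with (1) and the strong law, it gives
$$\liminf_N\widehat{\mathcal L}_N(\theta)\ge-\mathbb E\log\big(K_{Q_\theta}(X)+\eta\big).$$
As $\eta\downarrow0$, the right side increases to $F(Q_\theta)\ge F^*$. Take the minimum over $\Theta$.

Next, assume (C). Let $\mathcal M$ be the set of sub-probability measures on $\mathcal Y$. It is compact and metrizable in the weak-star topology of $C_0(\mathcal Y)^*$. The function $\ell(x,Q)=-\log K_Q(x)\in[0,\infty]$ is continuous in $Q$. Following [13], [14], we show that for every compact $\mathcal K\subseteq\mathcal M$, almost surely,
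$$\liminf_N\inf_{Q\in\mathcal K}\frac1N\sum_{i=1}^N\ell(X_i,Q)\ge\inf_{\mathcal K}F. \tag{7}$$
Fix $a<\inf_{\mathcal K}F$. By monotone convergence, every point of $\mathcal K$ has an open neighborhood $U$ with $\mathbb E\inf_{Q\in U}\ell(X,Q)>a$. This infimum is measurable, since it can be taken over a countable dense subset of $U$. Cover $\mathcal K$ by finitely many such neighborhoods and apply the strong law to each. The left side of (7) is then at least $a$, which proves (7).

Every $\widehat Q_N^\theta$ belongs to $\mathcal M$, so it now suffices to show that $F\ge F^*$ on $\mathcal M$. Adding mass decreases $F$, so let $Q$ be a probability measure. Spreading each point $y$ uniformly over the part of $\mathcal Y$ within distance $1/n$ of $y$ gives densities $Q^{(n)}\to Q$. For $0<\lambda<1$, dominated convergence with the bound $\ell(x,Q_0)-\log\lambda$ yields
$$F^*\le\lim_nF\big((1-\lambda)Q^{(n)}+\lambda Q_0\big)=F\big((1-\lambda)Q+\lambda Q_0\big)\le F(Q)-\log(1-\lambda).$$
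Letting $\lambda\to0$ proves (a).

For (b), let $E_n$ be the network chosen in Theorem 1 for $\varepsilon=1/n$, and let $\vartheta_1$ be the parameter of $E_1$. For $n\ge2$, write $E_n=E_1+(E_n-E_1)$. Replace each unit $(a,w,b)$ of $E_n-E_1$ by $m^2$ copies of $(a,w,b)/m$, which leaves the function unchanged. For large $m$, this represents $E_n$ by a parameter $\vartheta_n$ within $1/n$ of $\vartheta_1$. Hence $\Theta=\{\vartheta_n:n\ge1\}$ is compact. The choice in Theorem 1 depends only on $Q_\theta$, so (a) applies to this $\Theta$ with $\varepsilon=1/n$ for every $n$. Therefore $\widehat F_N\to F^*$ almost surely. ∎
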